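# Which non-melonic moments of random tensors can be redundant? A classification by trees under melonic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the ways in which the redundancy of large-$N$ melonic moments can extend to non-melonic observables. We consider probability measures on tensors of any rank $D\ge3$ under three assumptions: connected moments divided by $N$ converge, melonic moments are powers of a positive two-point function, and no necklace moment exceeds the melonic moment of its degree. The last assumption is automatic for $D=3$. Call a graph redundant if its moment equals the melonic one of the same degree. We prove that there are finitely many possible sets of redundant graphs: $3$, $32$ and $569$ for $D=3,4,5$. They correspond bijectively to trees on the colours whose nodes are labelled *melonic*, *planar* (with a cyclic order) or *complete*. Moments of degree at most eight determine the tree, and every tree is realized by a unitarily invariant ensemble.

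## 1. Introduction

The large-$N$ limit of random tensors is governed by melonic graphs [Gur14]. The positivity bootstrap, known from matrix models [Lin20], has recently reached tensor integrals [PPS26, LT26]. It arranges moments in positive semidefinite matrices, and its cost depends on how many of those moments are independent.

Pérez Sánchez [PS26a], extending [PS26b], showed that melonic moments are redundant: at large $N$ they depend only on their degree, even for non-melonic interactions. Smith [Smi26] identified the common value in degree $2p$ as $m_2^p$, where $m_2$ is the two-point function. Both results hold order by order in the couplings. We ask how far this redundancy can go: *which other graphs with $2p$ vertices can have moment $m_2^p$, and in which combinations?*

For $D=3$, consider direct sums of many copies of one of the tensors
$$
\tfrac1{\sqrt2}\,\varepsilon_{abc},\qquad \tfrac1{\sqrt2}\operatorname{Tr}(E_aE_bE_c),\qquad \delta_{ab}\delta_{bc},
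$$
where $E_a$ runs over the matrix units of $M_2(\mathbb C)$. Their redundant graphs are, respectively, the melons, the graphs of genus zero, and all graphs. We show that nothing else happens for $D=3$, and that in higher rank these three behaviours are assembled along a tree.

> **Theorem A (informally stated).** Suppose that the connected moments of an ensemble converge on the melonic scale, that melons have moment $m_2^p>0$, and that necklaces have moment at most $m_2^p$. Then there is a unique decorated tree with the colours as leaves, such that the redundant graphs are the iterated unions of graphs attached to its nodes. Each node contributes its melons, its planar graphs, or all its graphs. Every decorated tree occurs.

The precise statement is Theorem 2.4, and "union" is the operation $\cup_{x,w}$ of [PS26a]. Table 1 shows the first new case.

| Tree for $D=4$ | Redundant graphs | Cases |
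|---|---|---|
| one melonic node | melons | 1 |
| one planar node | genus zero for one cyclic order of the colours | 3 |
| one complete node | all graphs | 1 |
| two nodes, e.g. $\{1,2\},\{3,4\}$ | unions of 3-coloured graphs on $(1,2,34)$ and on $(12,3,4)$, each family being melonic, planar or complete | 27 |

*Table 1. The 32 possible sets of redundant graphs in rank four.*

A few coincidences can thus force many others. For $D=4$, if two different non-melonic quartic moments equal $m_2^2$, then every connected moment depends only on degree and genus (Theorem 5.1).

We are not aware of earlier work on this question. The closest result we know is Krstić's theory of quadratic quasigroup equations [Krs85, KŽ10]. There the shape of a cubic graph decides whether an equation forces a Latin square to come from a group, or from an abelian group. This is an exact, combinatorial counterpart of our case $D=3$. Within tensor models, planar bubbles were studied by Bonzom [Bon18], and unions of necklaces are his generalized melonic graphs [Bon19].

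We also borrow several ideas. Positivity under gluing of graphs is that of [FLS07]. Bounding a graph sum by sweeping through its vertices is in [MS12]. Trees for families of crossing cuts go back to [DKL76, CE80], and state sums of matrix algebras to [FHK94]. Our identities hold only in the limit and in mean square, so no finite-dimensional algebra is available. All relations will be derived from positive semidefinite matrices of moments, of the kind proposed in the conclusion of [PS26a].

## 2. Tensor ensembles

### 2.1. Observables as graphs

Fix $D\ge3$ and let $[D]=\{1,\dots,D\}$. A *graph* is a connected bipartite graph with one edge of each colour $c\in[D]$ at every vertex. White vertices stand for $T\in(\mathbb C^N)^{\otimes D}$, black ones for $\bar T$, and edges for contractions. A graph $B$ has $2p(B)$ vertices, and its mirror $\bar B$ has the parities exchanged. The two-vertex graph is $\Theta$.

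The *union* $B\cup_{x,w}B'$ at vertices of opposite parity is obtained by deleting $x$ and $w$ and joining the loose edges colour by colour. A graph is *irreducible* if it is not a union of two graphs with at least four vertices each.

For $\emptyset\ne S\subsetneq[D]$, let $\rho_S$ be the positive matrix obtained by contracting $T$ and $\bar T$ along the colours in $S^c$. The invariants $\operatorname{Tr}\rho_S^k$ are the *necklaces*. The graphs with four vertices are the $P_S=P_{S^c}=\operatorname{Tr}\rho_S^2$. A union with $P_{\{c\}}$ inserts a *dipole*, and the *melons* arise from $\Theta$ by such insertions.

A *bundle* is the set of edges between two adjacent vertices; we identify it with its set of colours. A set $S$ is *merged* in $B$ if, at every vertex, the edges with colours in $S$ lie in one bundle. Given a partition of $[D]$ into $d$ blocks, the graphs in which all blocks are merged are identified with $d$-coloured graphs. For three blocks $I,J,L$ this defines $K_{3,3}(I,J,L)$ and the cube $Q(I,J,L)$, whose three directions carry the bundles $I,J,L$.

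Given a cyclic order of the colours, the *faces* of $B$ are the bicoloured cycles whose two colours are consecutive. If there are $F$ of them, the *genus* is defined by $2-2g(B)=F-(D-2)p(B)$. It is additive under unions. We call $B$ *planar* if $g(B)=0$. The graph $P_S$ is planar exactly when $S$ is a cyclic interval.

**Lemma 2.1.**

(a) A graph stays connected after deleting one vertex, or two edges of different colours.

(b) An irreducible graph with at least six vertices stays connected after deleting any two vertices. In particular, each of its vertices has at least three neighbours.

*Proof.* Let $X$ be a set of vertices. Count the edges of colour $c$ leaving $X$, with sign $+$ if they leave from a white vertex and $-$ otherwise. The result is the number of white minus black vertices of $X$, so it does not depend on $c$.

(a) By this count, each component of $B-v$ receives all $D$ edges at $v$. Each of two edges of different colours lies on a bicoloured cycle avoiding the other.

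(b) Suppose first that exactly one edge of each colour leaves $X$. The count shows that every component of $X$, or of its complement, meets all these edges. Both sets are therefore connected, and $B$ is reducible unless one of them is a single vertex.

Now let $B-v-w$ consist of nonempty parts $X,Y$ with no edge between them. Let $I$ and $J$ be the sets of colours of the edges from $v$ and $w$ to $X$. By (a), both are nonempty and proper. If $v,w$ have opposite parity, the count gives $I=J$. Then exactly one edge of each colour leaves $X\cup\{v\}$, and $B$ is reducible. If they have equal parity, then $J=I^c$, so $|X|=1$. Likewise $|Y|=1$, and $B$ has four vertices. ∎

### 2.2. Moments and positive semidefinite matrices

An *ensemble* is a sequence of probability measures on $(\mathbb C^N)^{\otimes D}$ with finite moments. Our hypotheses are:

- **(H1)** $m(B)=\lim_{N\to\infty} N^{-1}\mathbb E[B(T,\bar T)]$ exists and is finite for every graph $B$.
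- **(H2)** $m_2:=m(\Theta)>0$, and $m(C)=m_2^{p(C)}$ for every melon $C$.
- **(H3)** $m(\operatorname{Tr}\rho_S^k)\le m_2^k$ for all $S$ and $k$.

For $D=3$ all necklaces are melons, so (H3) follows from (H2). For $D=4$ it cannot be dropped (Example 7.2).

An *open graph* is a connected piece of a graph, with at least one vertex and at least one free half-edge, or *leg*. Open graphs are *compatible* if their legs are identified, respecting colours and the parities of the vertices that bear them. Joining corresponding legs of $\bar U$ and $U'$ then gives a graph $\bar UU'$. We call $\bar UU$ the *double* of $U$.

**Definition 2.2.** A *state* of rank $D$ is a complex function $\varphi$ on graphs such that:

1. $\varphi=1$ on melons;
2. the matrix $\langle U_i,U_j\rangle:=\varphi(\bar U_iU_j)$ is positive semidefinite for any finite family of compatible open graphs $U_i$;
3. $\varphi\le1$ on necklaces.

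Its set of *redundant graphs* is $\mathcal R=\{B:\varphi(B)=1\}$. We write $\|U\|^2=\langle U,U\rangle$.

Under (H1)–(H3), $\varphi(B)=m(B)/m_2^{p(B)}$ is a state. Condition 2 holds because the tensor $\sum_iz_im_2^{-|V(U_i)|/2}U_i(T,\bar T)$ has nonnegative expected squared norm.

### 2.3. Decorated trees

Consider a tree with leaf set $[D]$ whose inner vertices, or *nodes*, have degree at least three. The branches at a node $\alpha$ of degree $d_\alpha$ partition $[D]$ into $d_\alpha$ *blocks*. An *$\alpha$-graph* is a graph in which these blocks are merged, viewed as a $d_\alpha$-coloured graph.

**Definition 2.3.** A *decorated tree* $\tau$ is such a tree with one of the following classes $\mathcal C_\alpha$ chosen at each node:

- *melonic*: the $\alpha$-graphs that are melons as $d_\alpha$-coloured graphs;
- *planar*: the $\alpha$-graphs that are planar for a given cyclic order of the blocks, taken up to reversal;
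- *complete*: all $\alpha$-graphs.

We let $\mathcal R_\tau$ be the smallest set that contains all $\mathcal C_\alpha$ and is closed under unions.

**Theorem 2.4.** Let $D\ge3$ and let $\varphi$ be a state, for instance that of an ensemble satisfying (H1)–(H3).

(a) One has $|\varphi(B)|\le1$ for all $B$, with equality only if $\varphi(B)=1$.

(b) There is a unique decorated tree $\tau$ with $\mathcal R=\mathcal R_\tau$. It is determined by which of the graphs $P_S$, $K_{3,3}(I,J,L)$ and $Q(I,J,L)$ are redundant.

(c) Every decorated tree arises from a $\mathrm U(N)^D$-invariant ensemble satisfying (H1)–(H3).

A node of degree $d$ has $2+(d-1)!/2$ decorations. The numbers of decorated trees for $D=3,4,5$ are therefore
$$
3,\qquad 5+3\cdot3^2=32,\qquad 14+10\cdot3\cdot5+15\cdot3^3=569.
$$

## 3. Cutting redundant graphs

Fix a state $\varphi$. A *side* of $B$ is a nonempty proper set $U$ of vertices such that $U$ and its complement both induce connected subgraphs. We regard a side as an open graph. Each single vertex is a side, of norm one.

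**Lemma 3.1.** If $U\subset U'$ are sides of $B$, then $\|U'\|\le\|U\|$.

*Proof.* Assume $U\neq U'$ and let $W$ be the complement of $U'$. Among the vertices of $U'\setminus U$ adjacent to $U$, choose one, $v$, farthest from $W$ in $B-U$. Then $U\cup\{v\}$ is a side. Otherwise $B-U-v$ would have a component missing $W$. By Lemma 2.1(a), that component contains a neighbour of $U$, which is farther from $W$ than $v$. By induction we may thus assume $U'=U\cup\{v\}$.

Let $S$ be the set of colours joining $v$ to $U$; it is nonempty and proper. Let $U_k$ be $U$ with the open necklace $\rho_S^k$ attached to these legs, and put $a_k=\langle U,U_k\rangle$. Then
$$
a_0=\|U\|^2,\qquad a_1=\|U'\|^2,\qquad |a_k|^2\le\|U\|^2\|U_k\|^2=a_0a_{2k}.
$$
By Lemma 2.1(a), $U$ has a leg that does not go to $v$. The necklace is therefore a side of $\bar UU_k$ for $k\ge1$. Its norm is at most one by condition 3, and its complement does not depend on $k$. By Cauchy–Schwarz, $(a_k)$ is bounded. Iterating the displayed inequality gives $a_1^{2^j}\le a_0^{2^j-1}a_{2^j}$, and $j\to\infty$ yields $a_1\le a_0$. ∎

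Call $B$ *tight at $x$* if $\|B-x\|=1$, and *tight* if this holds for some vertex $x$.

**Corollary 3.2.**

(a) One has $|\varphi|\le1$. If $|\varphi(B)|=1$, then $B$ is tight at every vertex.

(b) *Doubling.* If $B$ is tight at $x$, the double of every side avoiding $x$ is redundant. In particular, every side of a redundant graph has a redundant double.

(c) *Exchange.* If $\bar UU'\in\mathcal R$, then replacing a side $U$ of any graph by $U'$ preserves $\varphi$.

(d) If $B\in\mathcal R$, then $\bar B\in\mathcal R$ and $\varphi(B\cup_{x,w}B')=\varphi(B')$ for every $B'$.

*Proof.* Cauchy–Schwarz and Lemma 3.1 give $|\varphi(B)|\le\|B-x\|\le\|U\|\le1$ for every side $U$ avoiding $x$. This proves (a) and (b). In (c), $\|U-U'\|^2\le1+1-2=0$, so $U$ and $U'$ have the same product with every compatible open graph. For (d), Hermiticity gives $\varphi(\bar B)=\overline{\varphi(B)}$, and (c) lets us replace the side $\{w\}$ of $B'$ by $B-x$. ∎

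Exchange requires the rest of the graph to be connected. We shall check this at each use.

Call $S$ a *split* if $P_S\in\mathcal R$. Complements of splits are splits. Singletons and their complements are the *trivial* splits. Two sets of colours *cross* if they divide $[D]$ into four nonempty parts.

**Lemma 3.3.** Let $B$ be tight at $x$ and let $v\ne x$. Partition $B-v$ into connected sets $U,W$, both adjacent to $v$. Then the set $S$ of colours joining $v$ to $U$ is a split.

*Proof.* By symmetry assume $x\in W$. The double of the side $U\cup\{v\}$ is redundant. In it, $\{v,\bar v\}$ is a side, because both $v$ and $U$ are adjacent to $W$. The double of $\{v,\bar v\}$ is $P_S$. ∎

**Lemma 3.4.** Let $Z$ be an open graph of norm one whose bundles form a cycle of length at least four. Suppose that at least three of its vertices bear legs, including two adjacent ones $u,u'$. If $I,J$ are the two bundles at $u$ and $L$ is the set of colours of its legs, then $Q(I,J,L)\in\mathcal R$.

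*Proof.* The set $Y=\{u,u',\bar u,\bar u'\}$ is a side of the redundant graph $\bar ZZ$. So $\bar YY$ is redundant. In $\bar YY$ the four copies of $u$ form a side, and its double is $Q(I,J,L)$. ∎

Below, juxtaposition of colour sets denotes their union.

**Lemma 3.5.** Let $I_1,\dots,I_4$ be nonempty sets that partition $[D]$, and suppose that $I_1I_2$ and $I_2I_3$ are splits.

(a) Each $I_i$ is a split.

(b) $Q(I_1,I_2,I_3I_4)\in\mathcal R$.

(c) Suppose a side of a graph is a path $r,s,t$ with bundles $rs=I_1$ and $st=I_3I_4$. Then $\varphi$ is unchanged if these bundles become $rs=I_1I_4$ and $st=I_3$, and the $I_4$-legs of $r$ are moved to $t$.

*Proof.* Form a cycle $v_1v_2v_3v_4$ with bundles $v_iv_{i+1}=I_i$. Add two vertices $y,z$ with bundles
$$
yv_1=I_2I_3,\qquad yv_3=I_4I_1,\qquad zv_2=I_3I_4,\qquad zv_4=I_1I_2 .
$$
For either choice of parities, this graph is a union of $P_{I_2I_3}$ and $P_{I_1I_2}$, with parts $\{v_1,y,v_3\}$ and $\{v_2,z,v_4\}$. Hence it is redundant.

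For (a), double the side $\{v_i,v_{i+1}\}$. For (b), apply Lemma 3.4 to the side $\{v_1,v_2,v_3,y\}$ with $u=v_2$. Part (c) is the exchange of the side $(v_1,v_2,z)$ for the mirror of its complement $(y,v_3,v_4)$. ∎

By (a) and complementation, splits have the following closure property:
$$
S,S'\text{ splits},\quad S\cap S'\ne\emptyset,\quad S\cup S'\ne[D]\quad\Longrightarrow\quad S\cap S'\text{ and }S\cup S'\text{ are splits}.\tag{3.1}
$$

## 4. A canonical tree for the colours

The splits that no split crosses form a pairwise non-crossing family, which is closed under complements and contains the singletons. Any such family consists of the leaf sets cut off by the edges of a unique tree with leaves $[D]$ and no vertex of degree two [Bun71]. We call this the *tree of $\varphi$*.

We shall use the following observation.

> $(\ast)$ Choose one of the two leaf sets of every edge, taking the singleton for edges at leaves. Then some node has all its blocks chosen.

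To see this, orient each edge away from the chosen set and take a sink. In particular, a set $S$ that crosses no leaf set of an edge is a union of blocks of some node: choose for each edge a leaf set contained in $S$ or in $S^c$.

Call a state *indecomposable* if each of its non-trivial splits is crossed by a split.

**Lemma 4.1.** For every node $\alpha$, the restriction $\varphi_\alpha$ of $\varphi$ to $\alpha$-graphs is an indecomposable state of rank $d_\alpha$.

*Proof.* The $d_\alpha$-coloured melons are iterated unions of graphs $P_S$ with $S$ a block, so they are redundant. The other two conditions on a state are inherited.

A non-trivial split $S$ of $\varphi_\alpha$ is not the leaf set of an edge, so a split $S'$ of $\varphi$ crosses it. By $(\ast)$, $S'$ is a union of blocks of a node $\beta$. If $\beta\ne\alpha$, then $S'$ or its complement lies in one block of $\alpha$ and cannot cross $S$. Hence $S'$ is a split of $\varphi_\alpha$. ∎

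**Lemma 4.2** (cf. [CE80])**.** If an indecomposable state has a non-trivial split, then all proper intervals of some cyclic order of the colours are splits.

*Proof.* Consider cyclically ordered partitions $(A_1,\dots,A_k)$ of the colours, with $k\ge4$, in which all proper unions of consecutive parts are splits. Two crossing splits provide one, by Lemma 3.5(a). Take $k$ maximal and suppose $|A_1|\ge2$.

Some split $S$ crosses $A_1$. It separates an element of $A_2$ from an element of $A_3\cdots A_k$. After complementing, we may assume that $S$ contains the former and not the latter. Put $A'=A_1\cap S$ and $A''=A_1\setminus S$; both are splits. By (3.1), so are
$$
A'A_2=(S\cap A_1A_2)\cup A_2\qquad\text{and}\qquad A_kA''=(A'A_2\cdots A_{k-1})^c .
$$
Thus any two consecutive parts of $(A'',A',A_2,\dots,A_k)$ form a split. By (3.1), so do all longer proper intervals. This contradicts maximality, so all parts are singletons. ∎

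**Lemma 4.3.** Let $B$ be irreducible and tight, with at least six vertices. If no split crosses the nonempty proper set $S$, then $S$ or $S^c$ is merged in $B$.

*Proof.* Let $B$ be tight at $x$. For a vertex $v$, let $A(v)$ and $A'(v)$ be its sets of neighbours along $S$ and along $S^c$.

Suppose that $v\ne x$ and that both sets have at least two elements. By Lemma 2.1(b), $B-v$ is 2-connected. Menger's theorem gives two disjoint paths in $B-v$ from $A(v)$ to $A'(v)$, possibly of length zero. Enlarge them to a partition of $B-v$ into two connected sets. Lemma 3.3 then produces a split that crosses $S$, a contradiction.

So every $v\ne x$ is of one of two types: $|A(v)|=1$ or $|A'(v)|=1$. No vertex is of both types, since each has at least three neighbours. The vertices of each type come in pairs and $|V(B)|$ is even, so $x$ also has a type.

An edge with colour in $S$ at a vertex of the first type leads to its partner. The same holds for $S^c$ and the second type. Hence no edge joins different types, and all vertices have the same type. ∎

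**Proposition 4.4.** Every irreducible tight graph is an $\alpha$-graph for some node $\alpha$. If $P_S$ is tight, then $S$ is a split.

*Proof.* If $P_S$ is tight at $x$, two adjacent vertices other than $x$ form a side with double $P_S$. So $S$ is a split, hence a union of blocks of a node. For graphs with at least six vertices, apply Lemma 4.3 to every edge of the tree and use $(\ast)$. The case of $\Theta$ is clear. ∎

## 5. Moments that see only the genus

Fix a cyclic order of the colours. Call a state *cyclic* if $Q(I,J,L)\in\mathcal R$ for every partition of $[D]$ into three intervals.

In a cyclic state all proper intervals are splits, as one sees by doubling two adjacent vertices of a cube. For $D\ge4$ the converse holds by Lemma 3.5(b), since one of the three intervals can be cut in two.

**Theorem 5.1.** For every cyclic state there are numbers $\lambda_1,\lambda_2,\dots,\lambda_\infty\ge0$, of sum one, such that
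$$
\varphi(B)=\lambda_\infty\,\delta_{g(B),0}+\sum_{n\ge1}\lambda_n\,n^{-2g(B)}\qquad\text{for all graphs }B.\tag{5.1}
$$

The proof needs two moves. In both lemmas below, $\varphi$ is cyclic.

### 5.1. Sliding ladders

Let $a,b$ be consecutive colours and $L=[D]\setminus\{a,b\}$. A *rung* is a pair of vertices joined by the bundle $L$. An *$\{a,b\}$-ladder* is a sequence of rungs in which neighbouring rungs are joined by two edges of one colour, alternately $a$ and $b$.

Each end of a ladder is a *foot*, formed by two legs of the same colour. We attach a foot to an edge of that colour by cutting the edge and joining its halves to the two legs; parity leaves only one way to do so. A ladder with an even number of rungs can also be *closed* by joining its feet. The closed ladder with four rungs is the cube $Q(\{a\},\{b\},L)$.

**Lemma 5.2.** Attaching the feet of an $\{a,b\}$-ladder to two different edges $e,e'$ of one $\{a,b\}$-face of $B$ does not change $\varphi$.

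*Proof.* In the cube, one rung and the other three are complementary sides. So a side consisting of one rung can be exchanged for three rungs, and conversely. It follows that all closed ladders with at least four rungs are redundant.

If our ladder has one rung, then $e$ and $e'$ have different colours, and the rung is a side by Lemma 2.1(a). We may therefore assume that the ladder has at least two rungs.

We now slide the foot on $e'$ along the face. Suppose that $e'$ has colour $a$; the other case is symmetric. Let $u$ be the end of $e'$ in the direction of motion. Let $(s,t)$ be the last rung, with $s$ adjacent to $u$. The set $U=\{u,s,t\}$ is a side, since $B-u$ is connected and the first rung bridges the cut edge $e$.

Define $U'$ as follows. Delete the edge $us$, and add a rung $(s',t')$ with edges $ss'$ and $tt'$ of colour $a$. Join $t'$ to $u$ by colour $b$. Transfer the $b$-leg of $u$ to $s'$, and the $a$-leg of $t$ to $u$. Then $\bar UU'$ is the closed ladder with rungs
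$$
(s,t),\quad(s',t'),\quad(\bar u,u),\quad(\bar s,\bar t),
$$
which is the cube. So we may exchange $U$ for $U'$. This restores $e'$, adds one rung, and puts the foot on the next edge of the face.

Repeat until the foot lands on a half of $e$. The result is $B$ with $e$ replaced by a closed ladder cut open at one edge. This is a union of $B$, at an end of $e$, with a closed ladder carrying one dipole. By Corollary 3.2(d), its value is $\varphi(B)$. ∎

To *switch* two edges of the same colour is to exchange their black ends.

**Lemma 5.3.** Let $D\ge4$ and let $a,b,c$ be consecutive colours. Suppose that two $b$-edges $e,e'$ lie on the same $\{a,b\}$-face and on different $\{b,c\}$-faces. Switching them gives a graph $B'$ with $g(B')=g(B)$ and $\varphi(B')=\varphi(B)$.

*Proof.* The switch divides one $\{a,b\}$-face and joins two $\{b,c\}$-faces. So $B'$ is connected, has the same genus, and has both new edges on one $\{b,c\}$-face.

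Attach an $\{a,b\}$-ladder with two rungs to $e$ and $e'$. Let $I_4=[D]\setminus\{a,b,c\}$. The ladder is a square with alternating bundles $\{a\}$ and $\{c\}\cup I_4$. Each of $e,e'$ lies on a cycle avoiding the other, so $B-e-e'$ is connected. Three vertices of the square therefore form a side.

Apply Lemma 3.5(c) with $(I_1,I_2,I_3)=(\{a\},\{b\},\{c\})$. The bundles of the square become $\{a\}\cup I_4$ and $\{c\}$. The new graph is $B'$ with a two-rung $\{b,c\}$-ladder attached to its new edges. Lemma 5.2, used for $B$ and for $B'$, finishes the proof. ∎

### 5.2. Proof of Theorem 5.1

*Step 1: reduction to rank three.* Let $D\ge4$, with cyclic order $1,\dots,D$. Let $r(B)$ be $p(B)$ minus the number of $\{1,2\}$-faces. It vanishes exactly when $\{1,2\}$ is merged. If $r(B)>0$, some $\{1,2\}$-face contains two edges $e=uv$ and $e'$ of colour 2. We make three moves.

1. Take the union with $P_{\{1,2\}}$ at $v$. This replaces $v$ by a path $v_1,v',v_2$ with bundles $\{3,\dots,D\}$ and $\{1,2\}$, where $v_1$ inherits $e$.
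2. Switch the 3-edges at $u$ and $v_1$. They lie on the same $\{2,3\}$-face. They lie on different $\{3,4\}$-faces, because the one through $v_1$ is the digon $v_1v'$. Afterwards $e$ lies on a $\{2,3\}$-digon.
3. Switch $e$ and $e'$, which now lie on different $\{2,3\}$-faces.

All three moves preserve $\varphi$ and $g$. The first two preserve $r$, and the third lowers it by one. So we can merge $\{1,2\}$. On graphs with $\{1,2\}$ merged, $\varphi$ is a cyclic state of rank $D-1$, and the genus is the same in both ranks. By induction we may assume $D=3$.

*Step 2: dependence on the genus.* For $D=3$, Lemma 5.2 lets us attach one rung across any face. Conversely, we may remove an edge, together with its ends, if these ends lie on different cycles of the other two colours. These are the dipole moves of [FG82], and they preserve $g$.

By attaching rungs, divide all $\{1,2\}$-faces of length greater than four into squares. Then remove the $\{1,2\}$-digons, which are dipoles. We reach either $\Theta$ or a graph all of whose $\{1,2\}$-faces are squares.

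Such a graph is the flag graph of a map on the oriented surface of genus $g(B)$. The edges, vertices and faces of the map are the $\{1,2\}$-, $\{2,3\}$- and $\{1,3\}$-cycles. We let $\Theta$ stand for the map without edges.

Contracting a non-loop edge of the map amounts to removing a 1-edge of its square as a rung, and then removing the remaining dipole, unless only $\Theta$ is left. Deleting an edge between two distinct faces is the same operation with colour 2. Both therefore preserve $\varphi$.

By the cut-and-paste classification of surfaces [ST80, §38], these two operations and their inverses take every oriented map of genus $g$ to the one-face map with boundary word $\prod_{i=1}^ga_ib_ia_i^{-1}b_i^{-1}$. Hence $\varphi(B)=h_{g(B)}$ for a sequence with $h_0=1$ and $|h_g|\le1$.

*Step 3: the possible sequences.* For $\sigma\in\operatorname{Sym}(k)$, let $O_\sigma$ have black vertices $b_j$ and white vertices $w_j$, for $1\le j\le k$. It has 3-edges $b_jw_j$, 2-edges $b_jw_{\sigma(j)}$, and free legs of colour 1.

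Fix a $k$-cycle $\gamma$. Joining $w_j$ in $O_\gamma$ to $b_j$ in $O_\sigma$, for all $j$, gives a connected open graph $U_\sigma$. Write $\#\sigma$ for the number of cycles and $|\sigma|=k-\#\sigma$. The graph $\bar U_\pi U_\sigma$ has $p=4k$. It has $2+\#\sigma+\#\pi$ faces of colours $\{2,3\}$, $k$ of colours $\{1,3\}$, and $\#(\pi^{-1}\sigma)$ of colours $\{1,2\}$. Its genus is thus
$$
g(\pi,\sigma)=\tfrac12\big(|\sigma|+|\pi|+|\pi^{-1}\sigma|\big).
$$
Take unions of $U_\sigma$ with $j$ copies of $K_{3,3}$, which has genus one. Positivity shows that the matrix with entries $h_{g(\pi,\sigma)+i+j}$, indexed by $(\pi,i)$ and $(\sigma,j)$, is positive semidefinite.

For $k=1$, Hamburger's theorem and boundedness give $h_g=\int t^g\,d\lambda(t)$ for a probability measure $\lambda$ on $[-1,1]$. For general $k$ we obtain
$$
\int\sum_{\pi,\sigma}\overline{f_\pi(t)}\,f_\sigma(t)\,t^{g(\pi,\sigma)}\,d\lambda(t)\ge0
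$$
for all polynomials $f_\sigma$, and hence for all continuous functions. So $(t^{g(\pi,\sigma)})_{\pi,\sigma}$ is positive semidefinite for every $t$ in the support of $\lambda$.

The diagonal entry of a transposition gives $t\ge0$. If $t=s^2$ with $s>0$, we antisymmetrize as in [DHR71]. The vector $\operatorname{sgn}(\sigma)s^{-|\sigma|}$ gives
$$
0\le\sum_{\sigma}(-s)^{|\sigma|}=\prod_{j=1}^{k-1}(1-js)\qquad\text{for all }k.
$$
This forces $1/s$ to be an integer, and (5.1) follows. ∎

## 6. The redundant graphs

**Proposition 6.1.** Let $\varphi$ be an indecomposable state of rank $d\ge3$. There is a melonic, planar or complete class $\mathcal C$ such that
$$
\{\text{irreducible tight graphs}\}\subset\mathcal C\subset\mathcal R .
$$
It is given by the following table.

| $\mathcal C$ | $d=3$ | $d\ge4$ |
|---|---|---|
| melonic | $Q\notin\mathcal R$ | all splits are trivial |
| planar | $Q\in\mathcal R$, $K_{3,3}\notin\mathcal R$ | the splits are the proper intervals of the cyclic order |
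| complete | $Q,K_{3,3}\in\mathcal R$ | all nonempty proper sets are splits |

*Proof.* Suppose first that $\varphi$ is cyclic for some order. If $\lambda_1=1$ in (5.1), all graphs are redundant. Otherwise $h_g<1$ for all $g\ge1$. Since $\|B-x\|^2=h_{2g(B)}$, the tight graphs and the redundant graphs are then both the planar ones. This gives the last two rows.

Now let $\varphi$ be cyclic for no order. For $d=3$ this means $Q\notin\mathcal R$. For $d\ge4$, Lemma 4.2 shows that all splits are trivial. In both cases, tight graphs with at most four vertices are melons, by Proposition 4.4. It remains to exclude an irreducible graph $B$ with at least six vertices that is tight at some $x$.

*Case $d\ge4$.* By Lemma 4.3, $\{1,2\}$ or its complement is merged. A vertex $v\ne x$ has at least three neighbours, so it is joined to some $u$ by a bundle $I$ with $2\le|I|\le d-2$. The graph $B-v-u$ is connected. Lemma 3.3 with $U=\{u\}$ makes $I$ a split, a contradiction.

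*Case $d=3$.* Here $B$ is a simple cubic graph, and $B-x$ contains a cycle. We find an induced cycle that is a side and avoids $x$, by an argument in the spirit of [TT81].

Choose a maximal connected set $W\ni x$ such that $B-W$ contains a cycle. Let $Z$ be a shortest cycle of $B-W$. By maximality, every neighbour of $W$ outside $W$ lies on all cycles of $B-W$. Let $z$ be such a neighbour.

Then $B-W-z$ is a forest containing the path $Z-z$. Its other vertices are adjacent neither to $W$ nor to $z$, so they have degree three in this forest. A forest with vertices outside a given path has a vertex of degree at most one outside it. Hence there are no other vertices, and $Z=B-W$ is a side. It has norm one by doubling, so Lemma 3.4 gives $Q\in\mathcal R$, a contradiction. ∎

*Proof of Theorem 2.4(a) and of existence in (b).* Decorate the tree of $\varphi$ by applying Proposition 6.1 to each $\varphi_\alpha$, and call the result $\tau$. By construction, $\tau$ depends only on which graphs $P_S$, $K_{3,3}(I,J,L)$ and $Q(I,J,L)$ are redundant. By Corollary 3.2,
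$$
\mathcal R_\tau\subset\mathcal R\subset\{B:|\varphi(B)|=1\}\subset\{\text{tight graphs}\}.
$$
We show by induction on $p(B)$ that every tight graph lies in $\mathcal R_\tau$.

If $B$ is irreducible, it is an $\alpha$-graph by Proposition 4.4. As such it is still irreducible and tight, so $B\in\mathcal C_\alpha$.

Otherwise $B=B_1\cup_{y,z}B_2$ with both factors smaller, and we may assume that $B$ is tight at a vertex $x$ of $B_2$. The side $B_1-y$ avoids $x$, so $B_1$ is tight at $y$. By induction, $B_1\in\mathcal R_\tau\subset\mathcal R$.

The double of $B-x$ arises from the double of $B_2-x$ by unions with $B_1$ and $\bar B_1$. Corollary 3.2(d) gives $\|B_2-x\|=\|B-x\|=1$. By induction $B_2\in\mathcal R_\tau$, and hence $B\in\mathcal R_\tau$. The four sets above therefore coincide. ∎

The proof also shows that a union is redundant exactly when both factors are. Redundancy can thus be tested on irreducible factors.

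## 7. Every tree occurs

**Proposition 7.1.** For every decorated tree $\tau$ there is a $\mathrm U(N)^D$-invariant ensemble satisfying (H1)–(H3) to which Section 6 assigns $\tau$.

*Proof.* For a node of degree $d$, take the following tensor.

| Node | Tensor | Space | Nonzero eigenvalue of $\rho_S$ |
|---|---|---|---|
| melonic | $\varepsilon_{a_1\dots a_d}/\sqrt{(d-1)!}$ | $\mathbb C^d$ | $d/\binom{d}{\#S}$ |
| planar | $2^{1-d/2}\operatorname{Tr}(E_{a_1}\cdots E_{a_d})$ | $M_2(\mathbb C)$ | $4^{1-j}$, if $S$ consists of $j$ arcs |
| complete | $1$ | $\mathbb C$ | $1$ |

Each has $\rho_{\{c\}}=1$ and $\rho_S\le1$. Its invariants, divided by the dimension, form a state in the corresponding row of Proposition 6.1. For $d\ge4$ this is read from the last column. For $d=3$, the first tensor gives $\varphi(Q)=\frac12$ and the second gives $\varphi(B)=4^{-g(B)}$.

Let $n$ be a common multiple of $4$ and of all node degrees. Direct sums of copies give node tensors $T_\alpha$ on $\mathbb C^n$ with the same states. Contract them along $\tau$, inserting independent Haar unitaries on the inner edges. Call the result $T$, and put $\varphi(B)=\mathbb E[B(T,\bar T)]/n$.

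Every branch of the tree is an isometry from $\mathbb C^n$ to the tensor product over its leaves. Consequently $\rho_{\{c\}}=1$, and each $\alpha$-graph takes the same value on $T$ as on $T_\alpha$.

Next we show $\rho_S\le1$. Regard the leaves in $S$ as inputs and the others as outputs. Orient a path from an input to an output. While some node is unvisited, take a path from a visited node through unvisited nodes to a leaf, and orient it in agreement with that leaf. In the end every node has an input and an output. This writes $T$ as a composition of operators of norm at most one. So $\varphi$ is a state.

Let $S$ be the leaf set of an inner edge. We show that no set $S'$ crossing $S$ is a split. Condition on all unitaries except the one, $u$, on this edge. Let $V_1,V_2$ be the isometries of its two branches. Then
$$
\operatorname{Tr}\rho_{S'}^2=\operatorname{Tr}\big[(u^*)^{\otimes2}X_1u^{\otimes2}X_2^{\mathsf T}\big],\qquad X_i=(V_i^*)^{\otimes2}F_iV_i^{\otimes2},
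$$
where $F_1$ and $F_2$ flip the two copies of the colours in $S\cap S'$ and in $S'\setminus S$, respectively.

The traces of $X_i$ on the symmetric and antisymmetric subspaces are $(a_i\pm b_i)/2$. Here $a_1,b_1,a_2,b_2\in[0,n]$ are the values of $\operatorname{Tr}\rho_I^2$ on the four parts $I$ cut out by $S$ and $S'$. Schur's lemma gives
$$
\mathbb E_u\operatorname{Tr}\rho_{S'}^2=\sum_\pm\frac{(a_1\pm b_1)(a_2\pm b_2)}{2n(n\pm1)}\le\frac{2n}{n+1}+\frac n{2(n-1)}<3<n .
$$

By $(\ast)$, the splits of $\varphi$ are therefore exactly those of the node tensors. Since the node states are indecomposable, the uncrossed splits are exactly the leaf sets of the edges of $\tau$. So the tree of $\varphi$ is $\tau$, with the prescribed decorations.

Finally, take the direct sum of $\lfloor N/n\rfloor$ copies of $T$, pad it with zeros, and rotate it by a Haar element of $\mathrm U(N)^D$. This ensemble has $m(B)=\varphi(B)$. ∎

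This proves Theorem 2.4(c). It also proves uniqueness in (b): every $\mathcal R_\tau$ is the redundant set of a state whose decorated tree is $\tau$, and Section 6 reads that tree off the redundant set.

**Example 7.2.** Let $D=4$. With probability $w$, take a direct sum of copies of $2^{-1/2}\delta_{a_1a_2}\delta_{a_3a_4}$ on $\mathbb C^2$. Otherwise take a direct sum of copies of $\varepsilon_{a_1a_2a_3a_4}/\sqrt6$. Then (H1) and (H2) hold with $m_2=1$, and
$$
m(\operatorname{Tr}\rho_{\{1,2\}}^k)=w\,2^{k-1}+(1-w)(2/3)^{k-1}.
$$
For any $k_0\ge2$ we can choose $w\in(0,1)$ so that this equals one at $k=k_0$. By strict convexity it then equals one only at $k=1$ and $k=k_0$. Without (H3) there are thus infinitely many sets of redundant graphs, and they need not be closed under unions.

## 8. Conclusion

Under (H1)–(H3), the redundancy of melonic moments can extend in only finitely many ways, and moments of degree at most eight decide which one occurs. It does not extend at all when the cube is not redundant, for $D=3$, or when no non-melonic quartic graph is redundant, for $D\ge4$.

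The classification uses only the three conditions on a state. It therefore holds for every solution of these bootstrap constraints, whether or not the solution comes from a measure. The ensembles of Section 7 are built from structured tensors. We have not determined which trees are reached by measures with a polynomial potential.

## Table of notation

| Symbol | Meaning |
|---|---|
| $p(B)$, $g(B)$ | half the number of vertices; genus for a cyclic order |
| $\Theta$, $P_S$, $Q$ | two-vertex graph; quartic necklace; cube |
| $\cup_{x,w}$ | union of graphs at two vertices |
| $\bar UU'$ | gluing of $U'$ to the mirror of $U$ |
| $\varphi$, $\mathcal R$ | a state and its redundant graphs |
| $\tau$, $\mathcal C_\alpha$, $\mathcal R_\tau$ | decorated tree; class at a node; their closure under unions |
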